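# A Sharp Sparsity Threshold for Inference on High-Dimensional Integrated Coefficients from Noisy High-Frequency Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies confidence intervals for an integrated coefficient in a continuous-time regression observed at $n$ times with microstructure noise. The number $p$ of covariates may grow as any power of $n$. The coefficient process is a diffusion with at most $s$ nonzero entries at each time. Its support may move, and its level, drift, and volatility are bounded in Euclidean norm. We construct uniformly valid intervals with length of order $n^{-1/4}$ when $s\log n=o(n^{1/8})$. We also show that, for $p\ge n$, no estimator attains this rate uniformly when $s\log n/n^{1/8}\to\infty$. The covariance process needs no factor model, no sparse inverse, and no continuity. We assume bounded variances, eigenvalues bounded away from zero, and a bound on its unpredictable increases over spans of order $n^{-1/2}$. Every covariate may jump by arbitrary amounts at exogenous Poisson times, and the serially independent noise needs only four moments. The intervals are conservative in general. Without leverage, and with residual volatility bounded below, the studentized estimator is asymptotically standard normal.

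**Keywords:** confidence interval, debias, diffusion process, jumps, microstructure noise, minimax lower bound.

## 1 Introduction

High-frequency regression measures the exposure of an asset to risk factors while letting that exposure vary over time. The usual target is the time average of the coefficient process, called the integrated coefficient. For a fixed number of covariates, inference on it is well developed, both without microstructure noise (Mykland and Zhang, 2009; Aït-Sahalia et al., 2020) and with it (Chen, 2018; Oh et al., 2026). Under noise, the benchmark rate is $n^{-1/4}$ (Gloter and Jacod, 2001). Chen et al. (2024) allow a slowly growing number of covariates.

With hundreds of candidate factors, much less is known. Kim et al. (2026) and Shin and Kim (2025) obtain error bounds for sparse integrated coefficients without noise. Kolokolov and Yu (2026) prove an oracle property, also without noise, when the number of relevant covariates is fixed. The work closest to ours is the FATEN-LASSO estimator of Shin and Kim (2024), which allows noise. Under exact sparsity, its max norm error is of order at most
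$$s(s+s_\omega)\{n^{-1/4}(\log p)^4+p^{-1}\log p\},\tag{1.1}$$
where $s_\omega$ is the row sparsity of the inverse idiosyncratic volatility matrix. That result assumes a fixed number of pervasive factors, Hölder continuous volatilities, sub-Gaussian noise, and few jumps across all covariates in each local window. Its authors leave open a time-varying number of factors and debiasing under heavy tails.

A bound such as (1.1) gives no standard error for the exposure to a given factor. Static debiasing methods do not supply one either. Javanmard and Montanari (2014) avoid a sparse inverse covariance matrix by conditioning on the design, which fails here because the noise enters both the design and the residual. Belloni et al. (2017) allow measurement error but assume sparse nodewise regressions. Moreover, a diffusing coefficient is so rough that the squared error of its spot estimator is already as large as the desired standard error.

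In this paper, we determine the sparsity level up to which inference at the rate $n^{-1/4}$ is possible. Let
$$\kappa_n=\frac{s\log n}{n^{1/8}}.$$
We work under Assumption 1 below, which includes exact sparsity at each time and a dimension polynomial in $n$.

- If $\kappa_n=O(1)$, each integrated coefficient can be estimated at the rate $n^{-1/4}$, with no factor of $s$ or $\log p$ (Theorem 1).
- If $\kappa_n\to0$, there are feasible and uniformly valid confidence intervals of that length (Theorem 2).
- If $\kappa_n\to\infty$ and $p\ge n$, no procedure attains that rate uniformly. This remains true without jumps, with Gaussian noise, and with a smooth covariance process whose inverse is sparse (Theorem 3).

Thus, a dense and discontinuous covariance process, jumps in every covariate, and heavy-tailed noise do not move the threshold.

The main idea is to debias each time window with a coefficient estimate from the *following* window. Combined with predictable debiasing weights, this turns the error caused by the roughness of the coefficient into a stochastic integral, which averages out. We can then use windows of length $n^{-1/8}$, much longer than the length $n^{-1/4}$ used for spot estimation.

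Several ingredients come from earlier work. We use pre-averaging (Jacod et al., 2009) and instruments from disjoint subsamples, as in Jegadeesh et al. (2019). Predictable debiasing weights are due to Deshpande et al. (2018, 2023). We compute ours by the exponentiated gradient rule (Kivinen and Warmuth, 1997) and analyze them with a potential function, as in the theory of approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006). The lower bound combines the sparse perturbations of Ren et al. (2015) and Cai and Guo (2017) with independent local perturbations, as in Robins et al. (2009).

Section 2 describes the model. Section 3 presents the estimator and the three theorems. Section 4 concludes, and the Appendix contains the proofs.

## 2 The model setup

We begin with notation. For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm and $e_j$ is the $j$th coordinate vector. For matrices, $\|\cdot\|_{\max}$ is the largest absolute entry. The vector $[x]_\tau$ is obtained by clipping each entry of $x$ to $[-\tau,\tau]$. The vector $H_s(x)$ keeps the $s$ entries of $x$ that are largest in absolute value and sets the others to zero. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$, or $s$.

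On a space with filtration $(\mathcal F_t)_{0\le t\le1}$, the continuous parts of the $p$-dimensional covariate process and of the dependent process satisfy
$$\begin{aligned}
dX^c(t)&=\mu(t)\,dt+\nu_x(t)\,dW_x(t),\\
dY^c(t)&=\beta(t)^\top dX^c(t)+\nu_z(t)\,dW_z(t),\\
d\beta(t)&=\mu_\beta(t)\,dt+\nu_\beta(t)\,dW_\beta(t).
\end{aligned}\tag{2.1}$$
As in Shin and Kim (2024), $W_x$, $W_z$, and $W_\beta$ are independent Brownian motions. The drifts and volatilities are predictable and may depend on the past of all three. Write $\Sigma=\nu_x\nu_x^\top$ and $\Sigma_\beta=\nu_\beta\nu_\beta^\top$. The target is
$$I\beta=\int_0^1\beta(t)\,dt.$$

Jumps enter through
$$dY=dY^c+J_0\,d\Lambda_0,\qquad dX_l=dX_l^c+J_l\,d\Lambda_l,\quad l=1,\dots,p.\tag{2.2}$$
The sizes $J_l(t)$ are arbitrary predictable processes. Each $\Lambda_l$ is a Poisson process, and $\Lambda=(\Lambda_0,\dots,\Lambda_p)$ has independent increments. Its components may be dependent, so co-jumps are allowed.

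For $a=0,\dots,n$, we observe
$$Y^o(a/n)=Y(a/n)+\epsilon^Y(a/n),\qquad X^o(a/n)=X(a/n)+\epsilon^X(a/n).\tag{2.3}$$
The noise vectors $\epsilon=(\epsilon^Y,\epsilon^X)=(\epsilon_0,\dots,\epsilon_p)$ are centered and independent over time. Their entries may be correlated, and their law may change over time. The noise, $\Lambda$, and $\mathcal F_1$ are mutually independent.

## 3 Inference for high-dimensional high-frequency regression

### 3.1 Integrated coefficient estimation procedure

To avoid rounding, take $n=4M^8$ and set $N=M^4$ and $m=M^3$. We divide $[0,1]$ into $N$ blocks with endpoints $t_i=i/N$. We group them into $M$ windows with endpoints $T_k=k/M$, and $I_k$ denotes the set of $m$ blocks in window $k$. For general $n$, one rounds the block size, $M$, and $m$, and discards a final stretch of length $O(n^{-3/8})$. This affects none of the results.

The inputs are an upper bound $s$ on the sparsity and
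$$\tau=C_\tau\sqrt{\log n},\qquad \eta=\sqrt{(\log n)/m},\qquad R=c_R/\eta,$$
where $C_\tau$ and $c_R$ are constants.

#### Step 1: Smoothed variables and clipping

For a process $F$, define
$$\begin{aligned}
\mathcal S_iF&=N^{-1/2}\sum_{a=1}^N\Big\{F\Big(t_{i-1}+\frac{2N+2a}{n}\Big)-F\Big(t_{i-1}+\frac{2a-1}{n}\Big)\Big\},\\
\mathcal S_i'F&=N^{-1/2}\sum_{a=1}^N\Big\{F\Big(t_{i-1}+\frac{2N+2a-1}{n}\Big)-F\Big(t_{i-1}+\frac{2a}{n}\Big)\Big\}.
\end{aligned}$$
These averages use disjoint observations from block $i$. They therefore carry almost the same signal but independent noises. Set
$$y_i=[\mathcal S_iY^o]_{\sqrt s\,\tau},\qquad x_i=[\mathcal S_iX^o]_\tau,\qquad u_i=[\mathcal S_i'X^o]_\tau .$$

#### Step 2: Balanced instruments

For each coordinate $j$ and window $k$, go through $i\in I_k$ in order and compute
$$D_i^{(j)}=\sum_{i'\in I_k,\ i'<i}(z_{i'j}x_{i'}-e_j),\qquad
w_i^{(j)}=-R\,\frac{\sinh(\eta D_i^{(j)})}{\sum_{l=1}^p\cosh(\eta D_{il}^{(j)})},\qquad
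z_{ij}=w_i^{(j)\top}u_i .\tag{3.1}$$
Here $\sinh$ acts entrywise. The weights depend only on earlier blocks and satisfy $\|w_i^{(j)}\|_1\le R$. With $z_i=(z_{i1},\dots,z_{ip})^\top$, define
$$\check\beta_k=\frac1m\sum_{i\in I_k}z_iy_i,\qquad A_k=\frac1m\sum_{i\in I_k}z_ix_i^\top-\mathbf I .$$
The recursion keeps $\|A_k\|_{\max}$ small. The weights need not converge to anything.

#### Step 3: Local coefficient estimation

We take two steps of iterative hard thresholding (Blumensath and Davies, 2009):
$$\hat\beta_k=H_s\big(\check\beta_k-A_kH_s(\check\beta_k)\big).$$

#### Step 4: Forward debiasing

With $\hat\beta_{M+1}=\hat\beta_M$, the integrated coefficient estimator is
$$\widehat{I\beta}=\frac1M\sum_{k=1}^M\big(\check\beta_k-A_k\hat\beta_{k+1}\big).\tag{3.2}$$

#### Step 5: Variance estimation

Finally, set
$$\hat V_j=\frac1N\sum_{k=1}^M\sum_{i\in I_k}z_{ij}^2\,(y_i-x_i^\top\hat\beta_k)^2 .$$
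The whole procedure takes $O(np+\sqrt n\,p^2)$ operations and solves no optimization problem.

### 3.2 Theoretical results

Fix $K\ge3$. Let $\mathcal P_n$ be the class of models (2.1)–(2.3) that satisfy the following conditions almost surely.

**Assumption 1.**

(a) $\max_l\Sigma_{ll}(t)\le K$, $\Sigma(t)\succeq K^{-1}\mathbf I$, $|\nu_z(t)|\le K$, and $\|\mu(t)\|_\infty\le K$. Also, $\mathbb E[\{\mu_l(t)-\mu_l(t')\}^2\mid\mathcal F_{t'}]\le K(t-t')$ for all $l$ and $t'\le t$.

(b) For all $w\in\mathbb R^p$ and $0\le t-t'\le2n^{-1/2}$,
$$w^\top\Sigma(t)w\le K\big\{\mathbb E[w^\top\Sigma(t)w\mid\mathcal F_{t'}]+n^{-3/8}\|w\|_1^2\big\}.$$

(c) Each of $\beta(t)$, $\mu_\beta(t)$, and the diagonal of $\Sigma_\beta(t)$ has at most $s$ nonzero entries. Each of $\|\beta(t)\|_2$, $\|\mu_\beta(t)\|_2$, and $\operatorname{tr}\Sigma_\beta(t)$ is at most $K$.

(d) $\mathbb E\{w^\top\epsilon(a/n)\}^4\le K\|w\|_2^4$ for all $w\in\mathbb R^{p+1}$ and all $a$. Each $\Lambda_l$ has intensity at most $K$.

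(e) $1\le s\le p\le n^K$.

**Remark 1.** Condition (b) limits only unpredictable increases of variance within one block. For large enough $K$, it holds in each of the following cases.

- The eigenvalues of $\Sigma(t)$ are bounded above and below. The dynamics are then unrestricted.
- The process $\Sigma$ lies between constant multiples of an $\mathcal F_0$-measurable matrix process. This allows factors with exogenous loadings whose number and strength change arbitrarily over time.
- The covariates follow the factor model of Shin and Kim (2024), with the eigenvalues of the factor and idiosyncratic volatility matrices bounded above and below. Here one freezes the diffusing loadings once an entry moves by $n^{-3/16}$ within a span $2n^{-1/2}$. For bounded loading drifts and volatilities, this happens with vanishing probability.

All $O_p$ statements below are uniform over $\mathcal P_n$ and over the coordinate $j$. Define the residuals
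$$\tilde\xi_i=\mathcal S_i\Big(\int_0^\cdot\nu_z\,dW_z\Big)+\mathcal S_i\epsilon^Y-\beta(t_i)^\top\mathcal S_i\epsilon^X,\qquad \xi_i=[\tilde\xi_i]_\tau .$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\kappa_n=O(1)$. Choose $C_\tau$ large enough in terms of $K$, and then $c_R$ small enough in terms of $K$ and $C_\tau$. Then*
$$\sqrt N\,(\widehat{I\beta}_j-I\beta_j)=\frac1{\sqrt N}\sum_{i=1}^Nz_{ij}\xi_i+O_p(\sqrt{\kappa_n}).\tag{3.3}$$
*Moreover,*
$$\widehat{I\beta}_j-I\beta_j=O_p(n^{-1/4}),\qquad \|\widehat{I\beta}-I\beta\|_\infty=O_p(n^{-1/4}\sqrt{\log n}).$$

**Remark 2.** Shin and Kim (2024) bound the coefficient, its drift, and its volatility entrywise. Dividing $Y$ by $\sqrt s$ converts their bounds into (c), and their growth condition implies $\kappa_n\to0$. On their scale, Theorem 1 therefore replaces (1.1) by $n^{-1/4}\sqrt{s\log n}$ for models that satisfy both sets of assumptions. They also allow approximate sparsity and faster growth of $p$, which we do not.

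The next theorem gives the confidence intervals.

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold and $\kappa_n\to0$.*

*(a) For $\alpha\in(0,1)$, let*
$$\mathrm{CI}_j=\widehat{I\beta}_j\pm\Big\{\frac{1+\hat V_j}{N}\,\log\frac{1+\hat V_j}{\alpha^2}\Big\}^{1/2}.$$
*This interval has length $O_p(n^{-1/4})$, and*
$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\ \min_j\ \Pr(I\beta_j\in\mathrm{CI}_j)\ge1-\alpha .$$

*(b) Suppose also that $|\nu_z(t)|\ge K^{-1}$ and that $(\mu,\nu_x,\nu_z,\beta,J)$ is independent of $(W_x,W_z)$. Then, uniformly over such models and over $j$,*
$$\sqrt{N/\hat V_j}\;(\widehat{I\beta}_j-I\beta_j)\ \xrightarrow{d}\ \mathcal N(0,1).$$

Part (a) uses the normal mixture boundary of Robbins (1970), because the variance need not stabilize under general leverage. The last theorem shows that the order of the sparsity condition cannot be improved.

**Theorem 3.** *Let $n\le p\le n^K$ and $2\le s\le n^{1/4}$. There is an absolute constant $c>0$ such that, with $\delta_n=c\,\kappa_n^{2/3}n^{-1/4}$, every estimator $\hat\theta$ satisfies*
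$$\sup_{\mathcal P_n}\Pr(|\hat\theta-I\beta_1|\ge\delta_n)\ge\tfrac12-o(1).$$
*Every interval that covers $I\beta_1$ with probability at least $1-\alpha$ throughout $\mathcal P_n$ has length at least $\delta_n$ with probability at least $1-2\alpha-o(1)$, under a model with $\beta\equiv0$.*

*Both claims already hold in the subclass with Gaussian noise, no jumps, deterministic Lipschitz $\beta$ and $\Sigma$, and at most $s$ nonzero entries in each row of $\Sigma^{-1}(t)$.*

The class $\mathcal P_n$ grows with $s$. Hence, for $n\le p\le n^K$, Theorems 1 and 3 show that **the rate $n^{-1/4}$ is uniformly attainable over $\mathcal P_n$ if and only if $s\log n=O(n^{1/8})$.**

**Remark 3.** The threshold reflects two errors in (3.3). For windows of length $h$, the local estimation error contributes $s\log n/(h\sqrt N)$, and the movement of the coefficient contributes $\sqrt{sh\log n}$. Both can vanish exactly when $\kappa_n\to0$. The factor $\sqrt h$ in the second error comes from using $\hat\beta_{k+1}$ in (3.2), since $A_k$ is known before the coefficient moves in window $k+1$.

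## 4 Conclusion

Under Assumption 1 and with $p\ge n$, the boundary for inference on an integrated coefficient at the fixed-dimensional rate is $s\log n\asymp n^{1/8}$. Below it, valid intervals can be computed without estimating latent factors, their number, the noise covariance matrix, or an inverse volatility matrix. Above it, a smooth covariance process with a sparse inverse does not restore the rate.

The results are asymptotic. We have not optimized the constants or the variance, and we have not studied finite samples. The lower bound uses a support that changes over time, so a fixed support may permit a larger $s$. Asynchronous observations and serially dependent noise also remain open.

## Appendix A. Proofs

Throughout, $n$ is large. Put $L=\log n$, $h=1/M=m/N$, and $\kappa=sLh\asymp\kappa_n$. We often use
$$m\eta=L/\eta=\sqrt{mL},\quad |z_{ij}|\le R\tau\le C\sqrt m,\quad s^{3/2}\eta\le\kappa^{3/2},\quad \sqrt N s\eta^2=\kappa .\tag{A.1}$$

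Let $\mathcal G_t$ be generated by $\mathcal F_t$ and by the noises and Poisson arrivals up to time $t$. By independence, (2.1) and Assumption 1 remain valid in this filtration. Write $\mathbb E_i$ and $\Pr_i$ for conditioning on $\mathcal G_{t_{i-1}}$. "With high probability" means with probability at least $1-C/n$, simultaneously over all blocks, windows, and coordinates. There are only polynomially many of these.

### A.1 Proof of Theorem 1

For a continuous semimartingale $F$, we have $\mathcal S_iF=\sqrt N\int g_i\,dF$ and $\mathcal S_i'F=\sqrt N\int g_i'\,dF$. The step functions $g_i$ and $g_i'$ are supported on block $i$. Counting the intervals that cover each time point gives
$$0\le g_i'\le g_i\le\min(1,\ g_i'+1/N),\qquad N\int g_ig_i'\,dt\ge\Big(N\int g_i'\,dt\Big)^2\ge\frac1{16}.\tag{A.2}$$

For a variable $U$ from block $i$, write $U\in\mathcal T(\sigma)$ if
$$\mathbb E_iU^4\le C\sigma^4\quad\text{and}\quad{\Pr}_i(|U|>t\sigma)\le Ce^{-ct^2}+CN^{-1}t^{-4}\quad\text{for }t\ge1,$$
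with constants that depend only on $K$. This property is preserved by sums of a bounded number of terms. It holds for a continuous martingale increment with quadratic variation at most $C\sigma^2$.

We also use the Fuk–Nagaev inequality (Nagaev, 1979). For independent centered variables $U_a$, it states that
$$\Pr\Big(\Big|\sum U_a\Big|>t\Big)\le2\exp\Big(-ct^2\Big/\sum\mathbb EU_a^2\Big)+Ct^{-4}\sum\mathbb EU_a^4 .$$
With Assumption 1(d), it shows that $w^\top\mathcal S_i\epsilon$ and $w^\top\mathcal S_i'\epsilon$ belong to $\mathcal T(\|w\|_2)$. Conditioning on $\mathcal F_1$ for the noise terms then gives $\tilde\xi_i\in\mathcal T(1)$. For large $C_\tau$, integrating the tail gives
$$\mathbb E_i[U^2\mathbf 1(|U|>\tau/2)]\le C/N\qquad\text{for }U\in\mathcal T(1).\tag{A.3}$$

On block $i$, define
$$\bar X(t)=\sqrt N\int_{t_{i-1}}^tg_i\,dX^c,\qquad r_i=-\int_{t_{i-1}}^{t_i}[\bar X(t)]_\tau^\top\nu_\beta\,dW_\beta .$$
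Assumption 1(c) implies, for every vector $f$,
$$|f^\top\beta|\vee|f^\top\mu_\beta|\le K\sqrt s\,\|f\|_\infty,\qquad f^\top\Sigma_\beta f\le Ks\|f\|_\infty^2 .\tag{A.4}$$
Thus $r_i$ has quadratic variation at most $CsL/N$.

**Proposition 1 (Residuals).** *Let $\rho_i=y_i-x_i^\top\beta(t_i)-\xi_i-r_i$. There are variables $\Delta_i\ge0$ with $\mathbb E\Delta_i\le C\sqrt{sL}/N$ such that $|\rho_i|\le\Delta_i$ with high probability.*

**Proof.** Let $\tilde x_i$, $\tilde u_i$, and $\tilde y_i$ be the smoothed variables computed with noise, but without jumps or clipping. Since $\beta$ and $X^c$ have zero covariation, integration by parts gives
$$\tilde y_i-\tilde x_i^\top\beta(t_i)=\tilde\xi_i-\int_{t_{i-1}}^{t_i}\bar X^\top d\beta .$$
For large $C_\tau$, the exponential martingale inequality gives, with high probability, $\sup_t\|\bar X(t)\|_\infty\le\tau/2$ and $|\mathcal S_iY^c|\le\sqrt s\,\tau/2$. For $0\le l\le p$, put
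$$\Delta_{il}=2\tau\,\mathbf 1(\Lambda_l\text{ jumps in block }i)+2|\mathcal S_i\epsilon_l|\,\mathbf 1(|\mathcal S_i\epsilon_l|>\tau/2).$$
On that event, $|x_{il}-\tilde x_{il}|\le\Delta_{il}$ and $|y_i-\tilde y_i|\le\sqrt s\,\Delta_{i0}$. We may therefore take
$$\Delta_i=\sqrt s\,\Delta_{i0}+\sum_{l=1}^p|\beta_l(t_i)|\Delta_{il}+|\tilde\xi_i-\xi_i|+K\sqrt s\,\tau/N .$$
Each $\Delta_{il}$ is independent of $\mathcal F_1$ and has mean at most $C\tau/N$. Now (A.3) and (A.4) give the bound on $\mathbb E\Delta_i$. ∎

**Proposition 2 (One block).** *Let $w$ be $\mathcal G_{t_{i-1}}$-measurable with $\|w\|_1\le R$. Put*
$$z=w^\top u_i,\qquad v=\mathbb E_i\Big[N\int g_ig_i'\,w^\top\Sigma w\,dt\Big],\qquad\sigma^2=1+v .$$
*For small enough $c_R$, the following hold with constants that do not depend on $c_R$:*
$$\mathbb E_i[w^\top(zx_i-e_j)]\ge\sigma^2/2-C,\tag{A.5}$$
$$\mathbb E_i[z^2U^2e^{\eta|zU|}]\le C\sigma^2\quad\text{for }U\in\{1,\xi_i,x_{i1},\dots,x_{ip}\},\tag{A.6}$$
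$$|\mathbb E_i[z\xi_i]|+|\mathbb E_i[zr_i]|\le C\sqrt{mL}/N .\tag{A.7}$$

**Proof.** By (A.2) and Assumption 1(a), $c\|w\|_2^2\le v\le KR^2$. In particular, $\eta\sigma\le Cc_R$.

Let $\tilde z=w^\top\tilde u_i$. By (A.2), Assumption 1(b), and $R^2\le n^{3/8}$, the martingale parts of $\tilde z$ and $w^\top\tilde x_i$ have quadratic variation at most $C\sigma^2$. Their drift parts are bounded by $KR/\sqrt N\le C$. Hence both variables belong to $\mathcal T(\sigma)$. Likewise, $\tilde u_{il}$ and $\tilde x_{il}$ belong to $\mathcal T(1)$.

The difference $\delta_l=u_{il}-\tilde u_{il}$ satisfies
$$|\delta_l|\le2\tau\,\mathbf 1(\Lambda_l\text{ jumps in block }i)+|\tilde u_{il}|\,\mathbf 1(|\tilde u_{il}|>\tau).$$
Thus $\mathbb E_i|\delta_l|\le C\tau/N$ and $\mathbb E_i\delta_l^2\le C\tau^2/N$. The same bounds hold for $x_{il}-\tilde x_{il}$. Minkowski's inequality gives
$$\mathbb E_i(z-\tilde z)^2+\mathbb E_i\{w^\top(x_i-\tilde x_i)\}^2\le CR^2\tau^2/N\le Ch .\tag{A.8}$$

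*Consider (A.5).* The noises in $\tilde u_i$ and $\tilde x_i$ are centered and independent of each other and of the signal. The product of the martingale parts of $\tilde z$ and $w^\top\tilde x_i$ has conditional mean $v$. The drift bound and (A.8) therefore give $\mathbb E_i[z\,w^\top x_i]\ge v-C\sigma$. Since $|w_j|\le C\sigma$, (A.5) follows.

*Consider (A.6).* Each listed $U$ satisfies $|U|\le\tau$ and $\Pr_i(|U|>t)\le Ce^{-ct^2}+C/N$ for $t\ge1$. Hence $\mathbb E_iU^8\le C$. Take $c_RC_\tau^2\le1/32$, so that $\eta|zU|\le L/32$.

Let $B=\{|z-\tilde z|>1\}$. By (A.8), $\Pr_i(B)\le Ch$ and
$$\mathbb E_i[z^2\mathbf 1_B]\le Ch+2\{\mathbb E_i\tilde z^4\,{\Pr}_i(B)\}^{1/2}\le C\sigma^2\sqrt h .$$
As $\sqrt h\asymp n^{-1/16}$, the event $B$ contributes at most $C\tau^2n^{1/32}\sqrt h\,\sigma^2\le C\sigma^2$ to (A.6).

On $B^c$, we have $|z|\le|\tilde z|+1$. The variable $T=\eta|zU|\mathbf 1_{B^c}$ therefore satisfies
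$${\Pr}_i(T>Cc_Rt^2)\le Ce^{-ct^2}+C/N\qquad\text{for }t\ge1 .$$
For small $c_R$, this and $T\le L/32$ give $\mathbb E_ie^{4T}\le C+Cn^{1/8}/N\le C$. By Hölder's inequality, $B^c$ contributes at most
$$(\mathbb E_i[z^4\mathbf 1_{B^c}])^{1/2}(\mathbb E_iU^8)^{1/4}(\mathbb E_ie^{4T})^{1/4}\le C\sigma^2 .$$

*Consider (A.7).* Let $U$ be $\tilde\xi_i$ or $r_i$. Then $U\in\mathcal T(1)$ and $\mathbb E_iU=0$. The martingale and noise parts of $\tilde z$ are conditionally uncorrelated with $U$, because the Brownian motions are independent and the two averages use disjoint noises. In the drift part of $\tilde z$, we may replace $\mu(t)$ by $\mu(t)-\mu(t_{i-1})$. Assumption 1(a) then gives $|\mathbb E_i[\tilde zU]|\le CR/N$.

Next, (A.3) gives
$$\mathbb E_i|\delta_lU|\le\tau\,\mathbb E_i|\delta_l|+(C\,\mathbb E_i\delta_l^2/N)^{1/2}\le C\tau^2/N .$$
Hence $\mathbb E_i|(z-\tilde z)U|\le CR\tau^2/N$. Also, $\mathbb E_i|z(\xi_i-\tilde\xi_i)|\le CR\tau/N$. Since $R\tau^2\le C\sqrt{mL}$, (A.7) follows. ∎

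From now on we suppress $j$, so that $z_i$ stands for the scalar $z_{ij}$. Let $d_i=z_ix_i-e_j$, and let $\sigma_i$ be the value of $\sigma$ for $w=w_i$.

**Proposition 3 (Balance).** *Fix a small enough $c_R$. For each $j$, $k$, and $x\ge0$, with probability at least $1-e^{-x}$,*
$$\max_{i\in I_k}\|D_i+d_i\|_\infty\le C\sqrt{mL}\,(1+x/L),\qquad\sum_{i\in I_k}\sigma_i^2\le Cm\,(1+x/L).$$

**Proof.** Let $\Phi(D)=\sum_l\cosh(\eta D_l)$. For real $a$ and $b$, Taylor's formula gives
$$\cosh(a+b)\le\cosh a+b\sinh a+\tfrac12b^2e^{|b|}\cosh a .$$
By (3.1), $\sum_l\sinh(\eta D_{il})d_{il}=-\Phi(D_i)\,w_i^\top d_i/R$. By (A.6), $\mathbb E_i[d_{il}^2e^{\eta|d_{il}|}]\le C_1\sigma_i^2$, where $C_1$ does not depend on $c_R$. Using (A.5) and taking $c_R\le1/(4C_1)$, we obtain
$$\begin{aligned}
\mathbb E_i\Phi(D_i+d_i)&\le\Phi(D_i)\Big\{1-\frac{\eta^2}{c_R}\Big(\frac{\sigma_i^2}2-C\Big)+C_1\eta^2\sigma_i^2\Big\}\\
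&\le\Phi(D_i)\exp\Big\{-\frac{\eta^2}{c_R}\Big(\frac{\sigma_i^2}4-C\Big)\Big\}.
\end{aligned}$$
Thus, within the window, $\Phi(D_i+d_i)\exp\{c_R^{-1}\eta^2\sum_{i'\le i}(\sigma_{i'}^2/4-C)\}$ is a nonnegative supermartingale that starts at $p$. By the maximal inequality, with probability at least $1-e^{-x}$,
$$\eta\|D_i+d_i\|_\infty+\frac{\eta^2}{4c_R}\sum_{i'\in I_k,\ i'\le i}\sigma_{i'}^2\le\log(2p)+\frac{CL}{c_R}+x\qquad\text{for all }i\in I_k .$$
The claim follows from $\log p\le KL$ and (A.1). ∎

In particular, $\mathbb E(\sum_{I_k}\sigma_i^2)^2\le Cm^2$, and with high probability
$$\|D_i\|_\infty\le Cm\eta,\qquad\|A_k\|_{\max}\le C\eta,\qquad\sum_{i\in I_k}\sigma_i^2\le Cm .\tag{A.9}$$

Let $I$ be one window or the set of all blocks. For $|\lambda|\le\eta$, (A.6) and (A.7) give
$$\mathbb E_ie^{\lambda z_i\xi_i}\le\exp\big(C|\lambda|\sqrt{mL}/N+C\lambda^2\sigma_i^2\big).$$
Taking $\lambda=\pm\sqrt{L/|I|}$ and using (A.9), we obtain, with high probability,
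$$\Big|\sum_{i\in I}z_i\xi_i\Big|\le C\sqrt{|I|L}.\tag{A.10}$$
Since $|z_ir_i|\le C\sqrt m\,|r_i|$, the variable $z_ir_i$ has conditional sub-Gaussian tails with variance parameter $C\kappa$. By (A.7), with probability at least $1-2e^{-x}$,
$$\Big|\sum_{i\in I}z_ir_i\Big|\le C\sqrt{mL}+C\sqrt{\kappa|I|x}.\tag{A.11}$$

We turn to the coefficient process. Define
$$\bar\beta_k=\frac1m\sum_{i\in I_k}\beta(t_i),\quad
\Omega_k=\sup_{t,t'\in[T_{k-1},T_k]}\|\beta(t)-\beta(t')\|_1,\quad
\iota_k=\sum_l|\bar\beta_{kl}|\,\mathbf 1\{\beta_l(T_{k-1})=0\}.$$

**Proposition 4 (Coefficient process).** *Let $x\ge1$.*

*(a) Let $F$ be $(\mathcal G_t)$-predictable with $\|F(t)\|_\infty\le1$, and zero outside a fixed interval of length $b\le1$. Then $\Pr(|\int F^\top d\beta|>C\sqrt{sbx})\le2e^{-x}$.*

*(b) $\Pr(\Omega_k>C\sqrt{shx})\le2e^{-x}$.*

*(c) $\iota_k\le\Omega_k$ and $\mathbb E\sum_k\iota_k\le2K\sqrt s$.*

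**Proof.** Part (a) follows from (A.4) and the exponential martingale inequality.

For (b), let $\mathcal M(t)=\int_{T_{k-1}}^t\nu_\beta\,dW_\beta$. Sparsity gives $\Omega_k\le\sqrt{2s}\,(Kh+2\sup_{t\le T_k}\|\mathcal M(t)\|_2)$. We use the argument of Pinelis (1994). The Hessian of $f\mapsto\cosh(\lambda\|f\|_2)$ is at most $\lambda^2\cosh(\lambda\|f\|_2)\mathbf I$. By Itô's formula, $\cosh(\lambda\|\mathcal M(t)\|_2)e^{-\lambda^2K(t-T_{k-1})/2}$ is a supermartingale. Optimizing over $\lambda$ gives $\Pr(\sup_{t\le T_k}\|\mathcal M(t)\|_2>\sqrt{2Khx})\le2e^{-x}$.

The first claim in (c) is immediate. For the second, Jensen's inequality shows that $U_l(t)=|\beta_l(t)|+\int_0^t|\mu_{\beta,l}|\,dt'$ is a submartingale. Hence, for $t\in[T_{k-1},T_k]$,
$$\mathbb E\big[|\beta_l(t)|\,\mathbf 1\{\beta_l(T_{k-1})=0\}\big]\le\mathbb E[U_l(T_k)-U_l(T_{k-1})].$$
Average over $t=t_i$ with $i\in I_k$, and sum over $k$ and $l$. The result is at most $\mathbb E\sum_lU_l(1)\le2K\sqrt s$. ∎

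Summation by parts gives
$$\sum_{i\in I_k}d_i^\top\beta(t_i)=\Big(\sum_{i\in I_k}d_i\Big)^\top\beta(T_k)-\sum_{i\in I_k}D_i^\top\{\beta(t_i)-\beta(t_{i-1})\}.$$
Consequently,
$$\check\beta_k=\bar\beta_k+A_k\beta(T_k)+\psi_k,\tag{A.12}$$
where
$$\psi_{kj}=\frac1m\sum_{i\in I_k}\Big[z_i(\xi_i+r_i+\rho_i)-D_i^\top\{\beta(t_i)-\beta(t_{i-1})\}\Big].$$
Because $D_i$ is $\mathcal G_{t_{i-1}}$-measurable, the last sum is a stochastic integral against $\beta$. Whenever we apply Proposition 4(a) to such a sum, we first clip $D_i$ or $A_k$ at the level in (A.9). This preserves predictability and changes nothing with high probability.

**Proposition 5 (Local estimators).** *Let $\Gamma_k=L^{-1/2}\sum_{i\in I_k}\Delta_i$, so that $\mathbb E\sum_k\Gamma_k\le C\sqrt s$. With high probability,*
$$\|\hat\beta_k-\bar\beta_k\|_1\le Cs\eta\,(1+\Gamma_k)+\iota_k .$$

**Proof.** Propositions 1 and 4, together with (A.9)–(A.11) and $\kappa\le C$, give with high probability
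$$\|\psi_k\|_\infty\le C\eta\,(1+\Gamma_k),\qquad\Omega_k\le C .$$

For vectors $a,b$ and any set $S$ of size $s$,
$$\|H_s(a)-b\|_1\le3s\|a-b\|_\infty+\|b_{S^c}\|_1 .\tag{A.13}$$
Indeed, let $S'$ be the set that $H_s$ selects. The left side is at most $s\|a-b\|_\infty+\|b_{S'^c}\|_1$. Also, $\|a_{S'}\|_1\ge\|a_S\|_1$ implies $\|b_{S'}\|_1\ge\|b_S\|_1-2s\|a-b\|_\infty$.

Apply (A.13) with $b=\bar\beta_k$ and a set $S$ containing the support of $\beta(T_{k-1})$. By (A.12), $\|\check\beta_k-\bar\beta_k\|_\infty\le C\eta(\sqrt s+\Gamma_k)$. Hence, by (A.1),
$$\|H_s(\check\beta_k)-\beta(T_k)\|_1\le Cs\eta(\sqrt s+\Gamma_k)+2\Omega_k\le C(1+\Gamma_k).$$
Using (A.12) again,
$$\|\check\beta_k-A_kH_s(\check\beta_k)-\bar\beta_k\|_\infty\le C\eta\,(1+\Gamma_k).$$
A second application of (A.13) completes the proof. ∎

**Proof of Theorem 1.** Let $a_k^\top$ be row $j$ of $A_k$, and set $\bar\beta_{M+1}=\bar\beta_M$. By (3.2) and (A.12),
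$$\sqrt N\,(\widehat{I\beta}_j-I\beta_j)=N^{-1/2}\sum_iz_i\xi_i+(\mathrm I)+\dots+(\mathrm{VI}),$$
where
$$\begin{aligned}
(\mathrm I)&=N^{-1/2}\sum_iz_ir_i,&
(\mathrm{II})&=N^{-1/2}\sum_iz_i\rho_i,\\
(\mathrm{III})&=-N^{-1/2}\sum_iD_i^\top\{\beta(t_i)-\beta(t_{i-1})\},&
(\mathrm{IV})&=\sqrt Nh\sum_ka_k^\top\{\beta(T_k)-\bar\beta_{k+1}\},\\
(\mathrm V)&=\sqrt Nh\sum_ka_k^\top(\bar\beta_{k+1}-\hat\beta_{k+1}),&
(\mathrm{VI})&=\sqrt N\sum_i\int_{t_{i-1}}^{t_i}(t-t_{i-1})\,d\beta_j(t).
\end{aligned}$$

By (A.11), $(\mathrm I)=O_p(\sqrt\kappa)$. By Proposition 1, with high probability, $|(\mathrm{II})|\le C\sqrt h\sum_i\Delta_i=O_p(\sqrt\kappa)$.

Term (III) is an integral against $\beta$ whose integrand has sup norm at most $C\sqrt{hL}$. Proposition 4(a) gives $(\mathrm{III})=O_p(\sqrt\kappa)$.

Consider (IV). For $k<M$, we can write $\bar\beta_{k+1}-\beta(T_k)=\int_{T_k}^{T_{k+1}}f_k\,d\beta$, where $f_k$ is deterministic with values in $[0,1]$. The vector $a_k$ is $\mathcal G_{T_k}$-measurable, and $\sqrt Nh\|a_k\|_\infty\le C\sqrt{hL}$. The sum over $k<M$ is therefore again a stochastic integral of size $O_p(\sqrt\kappa)$. The term $k=M$ is at most $C\sqrt{hL}\,\Omega_M=O_p(\sqrt\kappa)$.

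By Propositions 4(c) and 5,
$$h\sum_k\|\hat\beta_k-\bar\beta_k\|_1=O_p(s\eta+\sqrt s\,h).$$
Hence $(\mathrm V)=O_p(\sqrt Ns\eta^2+\sqrt{Ns}\,\eta h)=O_p(\kappa+\sqrt\kappa)$.

The vector formed by (VI) over all $j$ has Euclidean norm $O_p(N^{-1/2})$, by Assumption 1(c). This proves (3.3).

By (A.7), the conditional means in the leading sum add up to at most $C\sqrt{hL}$ in absolute value. By (A.6) and Proposition 3, the centered sum has bounded variance. This gives the rate for one coordinate.

Finally, the bounds for (II), (V), and (VI) hold simultaneously over $j$. Apply (A.10) to the leading sum, and take $x=CL$ in the bounds for (I), (III), and (IV). This gives the max norm rate. ∎

### A.2 Proof of Theorem 2

Put
$$\chi_i=N^{-1/2}(z_i\xi_i-\mathbb E_i[z_i\xi_i]),\qquad G=\sum_i\chi_i,\qquad Q=\frac1N\sum_iz_i^2\xi_i^2 .$$
Then $|\chi_i|\le C\sqrt{hL}\to0$ and $\mathbb E\sum\chi_i^2\le C$. Thus $\sum(\chi_i^2-\mathbb E_i\chi_i^2)$ has variance at most $ChL$. With Theorem 1 and (A.7), this gives
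$$\sqrt N(\widehat{I\beta}_j-I\beta_j)=G+o_p(1),\qquad Q=\sum\chi_i^2+o_p(1)=\sum\mathbb E_i\chi_i^2+o_p(1).\tag{A.14}$$

We next show that $\hat V_j-Q=o_p(1)$. Suppose that adapted variables satisfy $0\le b_i\le\bar b$ and $\mathbb E_ib_i\le C\sigma_i^2$. Separating their conditional means from the martingale differences gives
$$\mathbb E\Big(\sum_{i\in I_k}b_i\Big)^2\le C(m^2+\bar b\,m).\tag{A.15}$$
In particular, $Z_k=m^{-1}\sum_{I_k}z_i^2$ satisfies $\mathbb EZ_k^2\le C$. By the triangle inequality,
$$|\hat V_j^{1/2}-Q^{1/2}|\le\frac{\sum|z_i\rho_i|}{\sqrt N}+\Big(\frac{\sum z_i^2r_i^2}N\Big)^{1/2}+\tau\Big(h\sum_kZ_k\max_{i\in I_k}\|\beta(t_i)-\hat\beta_k\|_1^2\Big)^{1/2}.$$
The first two terms are $O_p(\sqrt\kappa)$. For the third, Proposition 5 gives, with high probability,
$$\|\beta(t_i)-\hat\beta_k\|_1\le2\Omega_k+Cs\eta(1+\Gamma_k).$$
Proposition 4(b) and the Cauchy–Schwarz inequality give $\mathbb E[Z_k\Omega_k^2]\le Csh$. Also, $\max_k\Gamma_k=O_p(\sqrt s)$. The square of the third term is therefore $O_p(Lsh+Ls^3\eta^2)=O_p(\kappa)$. Since $Q=O_p(1)$, we conclude that $\hat V_j-Q=o_p(1)$. This also proves the claim on the length.

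*Consider (a).* We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$, valid for all real $x$ (Delyon, 2009). With $V=\frac13\sum\chi_i^2+\frac23\sum\mathbb E_i\chi_i^2$, it gives $\mathbb E\exp(\lambda G-\lambda^2V/2)\le1$ for every real $\lambda$. Integrating over a standard normal $\lambda$,
$$\mathbb E\Big[(1+V)^{-1/2}\exp\Big\{\frac{G^2}{2(1+V)}\Big\}\Big]\le1 .$$
For $\alpha'\in(\alpha,1)$, Markov's inequality yields
$$\Pr\Big\{G^2\ge(1+V)\log\frac{1+V}{\alpha'^2}\Big\}\le\alpha' .$$
We have $V=O_p(1)$ and $V-\hat V_j=o_p(1)$. On bounded sets of $V$, the boundary for $\alpha$ exceeds the boundary for $\alpha'$ by a positive constant, which absorbs the $o_p(1)$ errors. Letting $\alpha'\downarrow\alpha$ proves (a).

*Consider (b).* Condition on $(\mu,\nu_x,\nu_z,\beta,J)$, which makes these paths deterministic. Then (A.5), (A.6), the bound for $\xi_i$ in (A.7), and Proposition 3 hold conditionally, with constants that do not depend on the paths. Indeed, Assumption 1(b) is now automatic, the drift is uncorrelated with $\tilde\xi_i$, and those proofs use only $\|\beta(t)\|_2\le K$ from Assumption 1(c). In the rest of the proof, all expectations, including those defining $\chi_i$, are conditional on the paths.

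The recursion (3.1) restarts in each window. Hence the variables $Q_k=m^{-1}\sum_{I_k}z_i^2\xi_i^2$ are independent. By (A.15), $\mathbb EQ_k^2\le CL$, so that $\operatorname{Var}(Q)\le ChL\to0$.

Given $W_x$, $\Lambda$, and the noises, $z_i$ is fixed and $\tilde\xi_i$ is normal with variance at least $c$. Therefore $\mathbb EQ_k\ge c\,\mathbb EZ_k$. By (A.9), $m^{-1}\sum_{I_k}z_ix_{ij}\ge1/2$ with high probability. Since $\mathbb Ex_{ij}^2\le C$, the Cauchy–Schwarz inequality gives $\mathbb EZ_k\ge c$. Thus $c\le\mathbb EQ\le C$.

The martingale differences $\chi_i/\sqrt{\mathbb EQ}$ are bounded by constants tending to zero, and their squares sum to $1+o_p(1)$. By the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2), their sum is asymptotically standard normal. This holds along every sequence of admissible paths, and hence also unconditionally. Combining it with (3.3), (A.7), and $\hat V_j-Q=o_p(1)$ proves (b). ∎

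### A.3 Proof of Theorem 3

**The two hypotheses.** In all models below, the processes start at zero, there are no jumps, $\mu=0$, and the noise is $\mathcal N(0,\mathbf I)$. Under $P_0$, $(Y,X)$ is a standard Brownian motion, so $\beta\equiv0$.

Let
$$q=\big\lceil\{\sqrt n/(sL)\}^{1/3}\big\rceil,\qquad n'=\lfloor n/q\rfloor,\qquad b=n'/n,\qquad a=c_0b,$$
where $c_0$ is a small absolute constant. For $k=1,\dots,q$, draw independent uniform subsets $S_k\subset\{2,\dots,p\}$ of size $s'=s-1$. Put $v_k=\mathbf 1_{S_k}/\sqrt{s'}$. With $\varphi(x)=\min(x,1-x)$, define
$$\gamma(t)=a\,\varphi(t/b-k+1)\,v_k\qquad\text{for }t\in[(k-1)b,kb],$$
and set $\gamma(t)=0$ for $t>qb$.

Index the coordinates of $(Y,X)$ by $0,\dots,p$, and put $f=e_0+e_1$. Under the alternative, $(Y,X)$ has spot covariance matrix $\mathbf I+f\gamma^\top+\gamma f^\top$. Solving the normal equations gives
$$\beta=\frac{\gamma-\|\gamma\|_2^2\,e_1}{1-\|\gamma\|_2^2},\qquad\nu_z^2=1-\frac{\|\gamma\|_2^2}{1-\|\gamma\|_2^2}.$$
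The path $\gamma$ is $c_0$-Lipschitz. At each time, $\Sigma$ differs from the identity only in one $s\times s$ block. For small $c_0$, every alternative therefore lies in the subclass stated in the theorem. All alternatives have the same value of $I\beta_1$, and
$$-I\beta_1\ge\int_0^1\|\gamma\|_2^2\,dt=\frac{a^2qb}{12}\ge c\Big(\frac{sL}{\sqrt n}\Big)^{2/3}=c\,\kappa_n^{2/3}n^{-1/4}.\tag{A.16}$$
Let $P_1$ be the mixture of the alternatives. We show that $P_0$ and $P_1$ cannot be distinguished.

**Reduction to independent intervals.** Reveal the noiseless values of $(Y,X)$ at the times $kb$. This can only make testing easier. The $q$ intervals then give independent data, and the remaining data have the same law under all hypotheses.

In one interval, each coordinate provides $n'$ noisy partial sums of its increments and their exact total. Write this vector as $O=B\zeta+\text{noise}$, where $\zeta\in\mathbb R^{n'}$ contains the increments multiplied by $\sqrt n$. Let $\Xi$ be the covariance matrix of $O$ under $P_0$. After whitening by $\Xi^{-1/2}$, the data from the interval have covariance matrix $\mathbf I$ under $P_0$. Under the alternative with direction $v$, they have covariance matrix $\mathbf I+E_v$, where
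$$E_v=a\,(fv^\top+vf^\top)\otimes\Pi,\qquad\Pi=\Xi^{-1/2}B\Psi B^\top\Xi^{-1/2}.$$
The diagonal matrix $\Psi$ contains the averages of the tent function over the sampling intervals. Since $0\preceq\Psi\preceq\mathbf I$, we have $0\preceq\Pi\preceq\mathbf I$ and
$$\operatorname{tr}\Pi^2\le\operatorname{tr}(B^\top\Xi^{-1}B)=\operatorname{tr}\operatorname{Cov}_0(\mathbb E_0[\zeta\mid O]).$$

The exact total is one scalar observation, so it adds at most one to the last trace. The noiseless partial sums have covariance matrix $n^{-1}(\min(i,i'))_{i,i'\le n'}$, whose eigenvalues are
$$\lambda_i=\Big\{4n\sin^2\frac{(2i-1)\pi}{4n'+2}\Big\}^{-1}\le\frac{9nb^2}{4i^2}.$$
Therefore
$$\operatorname{tr}\Pi^2\le1+\sum_i\frac{\lambda_i}{1+\lambda_i}\le1+3\sqrt n\,b\le4\sqrt n\,b .\tag{A.17}$$

**The chi-square distance.** Let $\mathcal L_v$ be the likelihood ratio for one interval. Gaussian integration gives $\mathbb E_0[\mathcal L_v\mathcal L_{v'}]=\det(\mathbf I-E_vE_{v'})^{-1/2}$. Since $f$ is orthogonal to $v$ and $v'$,
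$$E_vE_{v'}=a^2\{(v^\top v')ff^\top+2vv'^\top\}\otimes\Pi^2 .$$
The matrix in braces has the eigenvalue $2v^\top v'$ twice, and its other eigenvalues are zero. Let $S$ and $S'$ be the supports of $v$ and $v'$. By (A.17) and $\sqrt n\,b^3\le sL$, for small $c_0$,
$$\mathbb E_0[\mathcal L_v\mathcal L_{v'}]=\det\{\mathbf I-2a^2(v^\top v')\Pi^2\}^{-1}\le\exp\{4a^2(v^\top v')\operatorname{tr}\Pi^2\}\le n^{|S\cap S'|/6}.$$

For independent $S$ and $S'$, the overlap $|S\cap S'|$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Multiplying over the intervals gives
$$1+\chi^2(P_1,P_0)\le\Big(1+\frac{s'n^{1/6}}{p-1}\Big)^{s'q}\le\exp\Big(\frac{qs^2n^{1/6}}{p-1}\Big)\to1,$$
because $q\le2n^{1/6}$, $s^2\le n^{1/2}$, and $p\ge n$. Hence the total variation distance between $P_0$ and $P_1$ tends to zero.

Choose the constant in $\delta_n$ so that the separation in (A.16) is at least $2\delta_n$. No estimate can be within less than $\delta_n$ of both values of $I\beta_1$, which proves the first claim. An interval with coverage $1-\alpha$ contains both values with $P_0$-probability at least $1-2\alpha-o(1)$, which proves the second. ∎
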